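\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\setlist[enumerate]{label=(\alph*),leftmargin=*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\xb}{\bar{x}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\xh}{\hat{x}}
\newcommand{\ft}{\tilde{f}}
\newcommand{\inx}{\mathrm{inx}}
\newcommand{\sq}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\inte}{int}
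\DeclareMathOperator*{\argmin}{arg\,min}

\title{Stationarity up to the Boundary for Distributed Non-convex
Optimization with Unbounded Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed non-convex optimization is well developed for smooth and for
Lipschitz objectives, but the objectives met in resource allocation often have
gradients that blow up on the boundary of the constraint set. Kao and
Subramanian [arXiv:1706.02599] treat them by running a localized version of the
\emph{NEXT} algorithm on smooth approximations. Their convergence theorem gives
no conclusion at a boundary point with infinite gradient, and they leave this
case open. We prove a convergence theorem that covers it, and that assumes only
continuity of the local objectives. When the approximations are formed by a
common averaging operator, no limit point admits a Lipschitz field of feasible
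descent directions. This condition does not refer to the smoothing. It is
classical stationarity for smooth objectives, Clarke stationarity for Lipschitz
ones, and directional stationarity for the sum of a continuous convex function
and a smooth one. If the total objective is $\theta$-H\"older, descent fields of
every H\"older exponent $\beta>1-\theta$ are excluded as well. The threshold is
sharp: at $\beta=1-\theta$, every rule by which the nodes approximate their own
objectives can create spurious stationary points. We also weaken the step-size
conditions, give a parameter-free schedule and a rate, and obtain the missing
guarantee for multi-cell resource allocation.
\end{abstract}

\section{Introduction}\label{sec:intro}
In communication networks, sensing, and learning, a group of nodes often has to
minimize a sum of private objectives while exchanging messages only with
neighbors. For non-convex objectives with Lipschitz gradients, the \emph{NEXT}
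algorithm \cite{NEXT} and its successor \emph{SONATA} \cite{SONATA} do this by
combining convex surrogates, consensus, and gradient tracking.

Kao and Subramanian \cite{KS} extended \emph{NEXT} in two directions. Each node
keeps only the blocks of variables on which its objective depends, and an
objective with a non-Lipschitz gradient is replaced by a sequence of smooth
approximations. Their main theorem \cite[Theorem 3.1]{KS} asserts stationarity
of the limit points that are interior or at which the total gradient is
bounded. At a boundary point with infinite gradient their definition of
stationarity does not apply. Part (c) of their theorem draws no conclusion
there, and their Appendix B lists this case as an open question.

Other work has relaxed smoothness along two lines. The first keeps
differentiability and allows a locally Lipschitz gradient or a controlled growth
of the curvature \cite{HZZS,BW,MZ}. Along this line, Qiu \textit{et al.}
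\cite{QZMZ} allow gradients to blow up on the boundary. They assume that the
objectives are twice differentiable in the interior and smooth relative to a
Legendre kernel, and they bound a Bregman residual. The second line drops
differentiability and keeps Lipschitz continuity of the objectives. It gives
convergence to critical points of a conservative field under a Sard-type
condition \cite{ZXL}, and complexity bounds for Goldstein stationarity
\cite{LXDL,WXBWS}. Neither line covers general continuous objectives. Moreover,
a condition of Goldstein type can hold at every boundary point once the
gradients are unbounded (Example \ref{ex:disk}).

For non-Lipschitz objectives, identifying the limit points of a smoothing method
is a difficulty even with a single node. The general guarantees are stated
through the limits of the smoothed gradients \cite{ENW,Chen}, as in the recent
mollified gradient method for Borel objectives \cite{SMGD}, and these limits
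depend on the smoothing. Schechtman \cite{Sch} showed that they admit a
variational stratification when the family of approximations is definable. For
gradient sampling, Burke and Lin \cite{BL} go beyond the Lipschitz class to
directionally Lipschitz functions, which excludes $\sqrt{x}$ at the endpoint of
$[0,1]$. In a network there is a further obstacle: a node must smooth its
objective without seeing the singularities of the other nodes.

\paragraph{Motivating Example}
The relaxed sum-rate problem of \cite{KS} contains terms $x\log(N_0+q/x)$, where
$x$ is the share of a channel given to a user, $q$ is a received power, and
$N_0$ is the noise power. For $q>0$ the derivative in $x$ is infinite at $x=0$.
The case left open in \cite{KS} therefore occurs as soon as one user receives no
share of one active channel, which is the normal outcome of scheduling.

\medskip
In this paper we describe every limit point, interior or not, for arbitrary
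continuous objectives. We test stationarity with fields of directions in place
of single directions. Theorem \ref{thm:main} shows that no limit point has a
Lipschitz descent field, and that none has a $\beta$-H\"older descent field if
the total objective is $\theta$-H\"older and $\theta+\beta>1$. It needs no
qualification condition, definability, or Sard property. To our knowledge this
conclusion is new also for a single node. Theorem \ref{thm:sharp} shows that the
conclusion fails at $\theta+\beta=1$. It also shows that no node-wise smoothing
is consistent with Clarke stationarity on the $\theta$-H\"older class, for any
$\theta<1$.

Several of our tools are borrowed. Descent fields go back to the pseudo-gradient
fields of Palais \cite{Pal}, and the weak slope \cite{DM} similarly defines
critical points by the absence of a local descent. The key estimate is a
commutator bound of the type introduced by Friedrichs \cite{Fri} and by DiPerna
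and Lions \cite{DL}, with H\"older exponents balanced as in \cite{You,CET}.
Inf-convolution followed by mollification is used in \cite{CLS} to smooth
Lyapunov functions. Our treatment of the convex term in the potential follows
\cite{SONATA}, and the passage from one limit point to all of them is in the
spirit of \cite{BT}.

Section \ref{sec:pre} gives the problem and the notion of stationarity, and
Section \ref{sec:main} gives the algorithm and the theorems. Section
\ref{sec:dis} relates them to the standard notions and to \cite{KS}. Section
\ref{sec:app} treats resource allocation, and Section \ref{sec:conc} concludes.
The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
The nodes $\N=\{1,\dots,I\}$ cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\K}\ U(x)=F(x)+G(x),\qquad F=\sum_{i=1}^I f_i,
\end{equation}
where $f_i$ is known only to node $i$. All vector norms are Euclidean, and
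$B(x,r)$ is a closed ball.

\medskip\noindent
\textbf{Assumption A}\\
\textbf{(A1)} $\K\subset\R^d$ is compact and convex, with non-empty interior and
diameter $D$;\\
\textbf{(A2)} $G:\R^d\to\R$ is convex;\\
\textbf{(A3)} every $f_i:\K\to\R$ is continuous.

\medskip
A non-empty interior can be arranged by working in the affine hull. We write
$T_\K$ and $N_\K$ for the tangent and normal cones, and
$\omega_f(t)=\max\{|f(x)-f(y)|:x,y\in\K,\ \|x-y\|\le t\}$ for the modulus of
continuity. If $F$ is $C^1$ near $x^*$, then $x^*$ is a \emph{stationary
solution} in the sense of \cite{NEXT,KS} when
$0\in\nabla F(x^*)+\partial G(x^*)+N_\K(x^*)$. For the general case we use the
lower directional derivative
\[
\dd U(y;v)=\liminf_{t\downarrow0,\ v'\to v,\ y+tv'\in\K}
\frac{U(y+tv')-U(y)}{t},
\]
which is $+\infty$ when $v\notin T_\K(y)$.

\begin{definition}\label{def:stat}
A \emph{descent field} at $x^*\in\K$ is a continuous map
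$X:\K\cap B(x^*,r)\to\R^d$, $r>0$, such that for some $\sigma>0$
\[
\dd U(y;X(y))\le-\sigma\qquad\text{for all }y\in\K\cap B(x^*,r).
\]
For $\beta\in(0,1]$, the point $x^*$ is \emph{$\beta$-stationary} if it has no
$\beta$-H\"older descent field.
\end{definition}

A descent field is feasible, that is, $X(y)\in T_\K(y)$. The case $\beta=1$
refers to Lipschitz fields, and a smaller $\beta$ gives a stronger property.
Proposition \ref{prop:meaning} compares the definition with the usual ones.

\section{Main Result}\label{sec:main}
We first describe the block structure and the approximations, and then state the
algorithm and the theorems.

\subsection{Localization Setting and Assumptions}
Following \cite{KS}, we split $x=(x^1,\dots,x^M)$ into blocks. Node $i$ keeps a
copy $x_i=(x_i^m)_{m\in\Sc_i}$ of the blocks in a set $\Sc_i$. Let
$\N_m=\{i:m\in\Sc_i\}$ and $I_m=|\N_m|\ge1$.

\medskip\noindent
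\textbf{Assumption L}\\
\textbf{(L1)} $f_i$ depends only on the blocks in $\Sc_i$, and
$G(x)=\sum_mG_m(x^m)$ with $G_m$ known in $\N_m$;\\
\textbf{(L2)} $\K=\K_1\times\dots\times\K_M$, and we write
$\K_{\Sc_i}=\prod_{m\in\Sc_i}\K_m$;\\
\textbf{(L3)} the matrices $W^m[n]=(w^m_{ij}[n])_{i,j\in\N_m}$ are doubly
stochastic, and for some $c_0\ge1$ and $\rho\in(0,1)$,
\[
\big\|W^m[n-1]\cdots W^m[l]-\mathbf1\mathbf1^T/I_m\big\|\le c_0\rho^{n-l}
\qquad\text{for all $m$ and }n>l\ge0.
\]

The last bound is the standard consequence of uniform connectivity for
time-varying directed graphs with positive diagonal weights and non-zero weights
bounded below \cite{NO}.

\subsection{Approximations Setting and Assumptions}
At time $n$, node $i$ works with a smooth function $f_{i,n}$ and an estimate
$g_i[n]$ of its gradient.

\medskip\noindent
\textbf{Assumption N}\\
\textbf{(N1)} $f_{i,n}$ depends only on the blocks in $\Sc_i$, and
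$\nabla f_{i,n}$ is $L_n$-Lipschitz on $\K$, with $L_n\ge1$;\\
\textbf{(N2)} $f_{i,n}\to f_i$ uniformly on $\K$;\\
\textbf{(N3)} $\|g_i[n]-\nabla f_{i,n}(x_i[n])\|\le\xi_n$.

\medskip
We put $F_n=\sum_if_{i,n}$ and measure the change of the approximations by
\[
\zeta_n=\max_\K\,(F_{n+1}-F_n)^+,\qquad
\eta_n=\max_i\max_\K\|\nabla f_{i,n+1}-\nabla f_{i,n}\|.
\]

Our main choice of approximation is the following. Fix a closed box
$P\subset\inte\K$ and a $C^\infty$ probability density $\varphi$ on $\R^d$ that
vanishes outside $P$. For $\delta\in(0,1)$ define
\begin{equation}\label{eq:avg}
\A_\delta f(x)=\int_P f\big((1-\delta)x+\delta u\big)\varphi(u)\,du.
\end{equation}
This is a mollifier combined with a shrinking of $\K$, as in \cite{FKM}. It
evaluates $f$ only in the interior of $\K$, and it preserves the set of blocks
on which $f$ depends. It is also linear. Hence nodes that use the same $\delta$
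jointly smooth $F$, although none of them knows $F$.

After computing $x_i[n]$ and $g_i[n]$, node $i$ chooses a $C^1$ surrogate
$\ft_{i,n}$ on $\K_{\Sc_i}$. The algorithm also uses block weights $\nu_m$.

\medskip\noindent
\textbf{Assumption F}\\
\textbf{(F1)} $\ft_{i,n}$ is $\tau_n$-strongly convex, and $\inf_n\tau_n>0$;\\
\textbf{(F2)} $\|\nabla\ft_{i,n}(z)-g_i[n]\|\le\kappa\tau_n\|z-x_i[n]\|$ on
$\K_{\Sc_i}$, for a constant $\kappa\ge1$;\\
\textbf{(F3)} either $\nu_m=I_m/I$ for all $m$, or $\nu_m=1$ for all $m$ and
every surrogate is a sum of functions of single blocks.

\medskip
The quadratic surrogate $g_i[n]^Tz+\frac{\tau_n}2\|z-x_i[n]\|^2$ has $\kappa=1$
and allows either choice of weights.

\subsection{Localized NEXT and Main Convergence Theorem}
Algorithm \ref{alg} with $\nu_m=1$ and exact gradients is the algorithm of
\cite{KS}. Each line is executed for all $i\in\N$ and $m\in\Sc_i$, and
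$\alpha_n\in(0,1]$. We call $\gamma_n=\alpha_n/\tau_n$ the effective step size.

\begin{algorithm}[ht]
\caption{Localized inexact NEXT with approximations}\label{alg}
\begin{algorithmic}[1]
\State Initialization: $x_i[0]\in\K_{\Sc_i}$, $y_i[0]=g_i[0]$
\For{$n=0,1,2,\dots$}
\State $\xt_i[n]=\argmin_{z\in\K_{\Sc_i}}\big\{\ft_{i,n}(z)+
\sum_{m\in\Sc_i}\big[(I_my_i^m[n]-g_i^m[n])^Tz^m+G_m(z^m)\big]\big\}$
\State Find $x_i^{\inx}[n]\in\K_{\Sc_i}$ with
$\|x_i^{\inx}[n]-\xt_i[n]\|\le\epsilon_n$
\State $u_i^m[n]=\nu_m\alpha_n(x_i^{m,\inx}[n]-x_i^m[n])$
\State $x_i^m[n+1]=\sum_{j\in\N_m}w_{ij}^m[n](x_j^m[n]+u_j^m[n])$
\State $y_i^m[n+1]=\sum_{j\in\N_m}w_{ij}^m[n]y_j^m[n]+g_i^m[n+1]-g_i^m[n]$
\EndFor
\State Output: $\xb[n]=(\xb^m[n])_m$, where
$\xb^m[n]=I_m^{-1}\sum_{i\in\N_m}x_i^m[n]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is $c_*\in(0,1)$, depending only on $I$, $c_0$, and $\rho$, with the
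following property. Suppose that Assumptions A, L, N, and F hold, that
$\gamma_n$ is non-increasing with $\gamma_{n+1}/\gamma_n\to1$, and that
\begin{equation}\label{eq:sched}
\limsup_n\gamma_nL_n<c_*,\qquad\sum_n\gamma_n=\infty,\qquad
\sum_n\big[\zeta_n+\gamma_n(\eta_n^2+\xi_n^2)
+\alpha_n(L_n+\tau_n)\epsilon_n\big]<\infty.
\end{equation}
Let $x^*$ be any limit point of $\{\xb[n]\}$.
\begin{enumerate}
\item We have $\|x_i^m[n]-\xb^m[n]\|\to0$ for all $m$ and $i\in\N_m$, and
$U(\xb[n])$ converges.
\item If $F$ is $C^1$ and $\nabla F_n\to\nabla F$ uniformly on a neighborhood of
$x^*$ in $\K$, then $x^*$ is a stationary solution.
\item Suppose that $f_{i,n}=\A_{\delta_n}f_i$ with $\delta_n\to0$, that
$L_n=O(\tau_n)$, and that $G$ is differentiable. Then $x^*$ is $1$-stationary.
If in addition $F$ is $\theta$-H\"older near $x^*$, $\theta\in(0,1]$, then $x^*$
is $\beta$-stationary for every $\beta\in(1-\theta,1]$.
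\item If $L_n=O(\tau_n)$ and all $F_n+\mu\|\cdot\|^2$ are convex on $\K$ for some
$\mu\ge0$, then $U(z)\ge U(x^*)-\mu\|z-x^*\|^2$ for all $z\in\K$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
Part (c) is the main statement. Its assumption on $G$ costs no generality,
because a non-smooth $G_m$ can be added to the objective of one node of $\N_m$.
The H\"older exponent in (c) is that of the sum $F$, and the individual $f_i$
may be much rougher.
\end{remark}

The hypotheses of part (c) can be met for all continuous objectives.

\begin{corollary}\label{cor:sched}
Let Assumptions A and L hold with $G=0$. Run Algorithm \ref{alg} with
$f_{i,n}=\A_{\delta_n}f_i$, with surrogates and weights as in Assumption F, and
with $\xi_n=\epsilon_n=0$. The conclusions of Theorem \ref{thm:main} (a) and (c)
hold in each of the following cases.
\begin{enumerate}
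\item $\int_0^1\omega_F(t)\,dt/t<\infty$, and
\begin{equation}\label{eq:universal}
\alpha_n=1,\qquad\tau_n=n+2,\qquad\delta_n=(n+2)^{-1/2}.
\end{equation}
\item $F$ is arbitrary, $\alpha_n=1$, $\tau_n=n+2$, and $\delta_n=t_k$ for
$n_k\le n<n_{k+1}$. Here $t_k\downarrow0$ is any sequence in $(0,1)$ with
$\sum_k\omega_F(Dt_k)<\infty$, and $0=n_0<n_1<\cdots$ satisfy
$n_k\ge2^kt_k^{-2}$ for $k\ge1$.
\item All $f_i$ are $\theta$-H\"older, $\alpha_n=1$,
$\delta_n=(n+2)^{-1/(2+\theta)}$, and $\tau_n=\tau\delta_n^{\theta-2}$ with
$\tau$ large enough.
\end{enumerate}
In case (c) there is a constant $C$ such that every integer $N\ge1$ admits an
$n\in[N,2N]$ with the following property. On
$\Omega_n=\K\cap B(\xb[n],C\delta_n)$, every $\Lambda$-Lipschitz field $X$ with
$\|X\|\le1$ satisfies
\begin{equation}\label{eq:rate}
\sup_{y\in\Omega_n}\dd U(y;X(y))\ge-C(1+\Lambda)N^{-\theta/(2+\theta)}.
\end{equation}
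\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\begin{remark}
The schedule \eqref{eq:universal} uses no information about the objectives or
the network, and the integral condition holds for every H\"older $F$. The
gradients can be computed from function values, since
\begin{equation}\label{eq:grad}
\nabla\A_\delta f(x)=-\frac{1-\delta}{\delta}
\int_Pf\big((1-\delta)x+\delta u\big)\nabla\varphi(u)\,du.
\end{equation}
If each node estimates this integral from $B_n$ fresh uniform samples, then
$\mathbb E\,\xi_n^2=O(\delta_n^{-2}/B_n)$. Under \eqref{eq:universal} with
$\sum_n1/B_n<\infty$, this gives $\sum_n\gamma_n\xi_n^2<\infty$ almost surely.
Theorem \ref{thm:main} then applies to almost every sample path.
\end{remark}

The next theorem shows that $\beta>1-\theta$ cannot be replaced by
$\beta\ge1-\theta$, and that the obstruction is not special to $\A_\delta$.

\begin{theorem}\label{thm:sharp}
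Let $\theta\in(0,1)$.
\begin{enumerate}
\item Let $I=1$, $\K=[0,1]^2$, $G=0$, and $\varphi(u_1,u_2)=\varphi(u_2,u_1)$.
There is a $\theta$-H\"older $F$, analytic in $\inte\K$, that has a
$(1-\theta)$-H\"older descent field at $0$, and for which the exact algorithm
with approximations \eqref{eq:avg} stays at $0$ when started there, whatever the
schedule.
\item On $\K=[-1,1]^3$ let $f_j(x)=|x_j|^\theta$ for $j=1,2,3$, and let $f_4(x)$
be the median of $x_1,x_2,x_3$. Let $f_{j,n}$, $j=1,\dots,4$, be \emph{any}
$C^1$ functions that depend only on the variables of $f_j$ and converge
uniformly to $f_j$. Then there are $J\subset\{1,2,3\}$ and $v\in\R^3$ such that,
for
\[
U=f_4+\sum_{j\in J}f_j-v^Tx,\qquad U_n=f_{4,n}+\sum_{j\in J}f_{j,n}-v^Tx,
\]
the function $U$ has a $(1-\theta)$-H\"older descent field at $0$, while
$\nabla U_n(z_n)\to0$ along a subsequence for some points $z_n\to0$.
\end{enumerate}
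\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

In (b) the origin is not Clarke stationary, by Proposition \ref{prop:meaning}
(a). Thus, if each node chooses its approximations from its own objective alone,
solving the approximate problems to increasing accuracy does not guarantee
Clarke stationarity in the limit. Part (b) is a statement about the approximate
problems, and makes no claim about the trajectory of a particular algorithm.

\section{Discussions}\label{sec:dis}
We explain what $\beta$-stationarity means in the standard classes, work out two
examples outside those classes, and compare our hypotheses with those of
\cite{KS}.

\subsection{Relation to Other Notions of Stationarity}
Let $\mathcal E=\{(y,t):y\in\K,\ t\ge U(y)\}$, and let $\hat T$ be its Clarke
tangent cone at $(x^*,U(x^*))$. The point $x^*$ is \emph{Clarke stationary} if
$\hat T$ contains no $(v,b)$ with $b<0$. The problem is \emph{directionally
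Lipschitz} at $x^*$ if $\hat T$ has non-empty interior. We use two facts about
the closed set $\mathcal E$ \cite[Theorems 6.26 and 6.36]{RW}. First, $\hat T$
is convex and is the inner limit of the tangent cones $T_{\mathcal E}(e)$ as
$e\to(x^*,U(x^*))$ in $\mathcal E$. Second, if $w\in\inte\hat T$, then
$e+tw\in\mathcal E$ for all $e\in\mathcal E$ near $(x^*,U(x^*))$ and all small
$t\ge0$.

\begin{proposition}\label{prop:meaning}
\begin{enumerate}
\item Local minimizers and Clarke stationary points are $\beta$-stationary for
every $\beta$.
\item A $1$-stationary point $x^*$ is Clarke stationary if the problem is
directionally Lipschitz at $x^*$. This is the case when $U$ is Lipschitz on a
neighborhood of $x^*$ in $\K$.
\item Let $x^*$ be $1$-stationary, and let $U=U_1+U_2$ near $x^*$ in $\K$, with
$U_1$ convex and continuous and $U_2$ of class $C^1$. Then the one-sided
derivative satisfies $U'(x^*;z-x^*)\ge0$ for all $z\in\K$. In particular, if $F$
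is $C^1$ near $x^*$, then $x^*$ is a stationary solution.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) A local minimizer has $\dd U(x^*;\cdot)\ge0$. If $X$ is a descent field,
then $(X(y),-\sigma)\in T_{\mathcal E}(y,t)$ for all $(y,t)\in\mathcal E$ with
$y$ near $x^*$. Hence $(X(x^*),-\sigma)\in\hat T$.

(b) If $\hat T$ contains a vector $(v,b)$ with $b<0$, then so does its interior.
For such an interior vector, the second fact shows that the constant field $v$
is a descent field. If $U$ is $H$-Lipschitz near $x^*$, take $z\in\K$ and
$b>H\|z-x^*\|$. Then $(z-y,b)\in T_{\mathcal E}(y,t)$ for $y$ near $x^*$, so
$(z-x^*,b)\in\hat T$. These vectors form a set with non-empty interior.

(c) Suppose $U'(x^*;z-x^*)<0$. After moving $z$ toward $x^*$, we have
$U_1(z)-U_1(x^*)+\nabla U_2(x^*)^T(z-x^*)<0$. By convexity,
\[
\dd U(y;z-y)\le U_1(z)-U_1(y)+\nabla U_2(y)^T(z-y).
\]
The right side is continuous in $y$, so $X(y)=z-y$ is a Lipschitz descent field,
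a contradiction. With $U_1=G$ and $U_2=F$, the conclusion says that $x^*$
minimizes $\nabla F(x^*)^Tz+G(z)$ on $\K$.
\end{proof}

\subsection{Examples of Objectives with Unbounded Gradients}
\begin{example}[Curved boundary]\label{ex:disk}
The boundary example of \cite[Section 4.6]{KS} is
$U(x)=\sqrt{1-\|x\|^2}+x_1/2$ on the unit disk. The theorem of \cite{KS} excludes
no point of the circle. Neither does the Goldstein-type condition
$0\in\operatorname{conv}\nabla U(\inte\K\cap B(x^*,r))+N_\K(x^*)$. Indeed, the
gradients near $x^*$ are arbitrarily long and point to both sides of the inward
normal, so this set is the whole plane for every $r>0$.

Rotations preserve the disk and the square root. For $X(y)=(-y_2,y_1)$ we
therefore have $\dd U(y;\pm X(y))\le\mp y_2/2$, and a $1$-stationary point must
have $x_2=0$. In the interior it must also have zero gradient. This leaves
$(-1,0)$, $(1,0)$, and $(1/\sqrt5,0)$. The three values of $U$ are distinct, so
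under \eqref{eq:universal} the whole sequence converges to one of these points.
\end{example}

\begin{example}[Concave penalties]
Let $U(x)=h(x)+\sum_kx_k^\theta$ on $[0,1]^d$, with $h\in C^1$ and
$\theta\in(0,1)$, and let $x^*$ be $1$-stationary. The constant coordinate fields
give $\partial_kU(x^*)=0$ if $0<x_k^*<1$, and $\partial_kU(x^*)\le0$ if
$x_k^*=1$. If $x_k^*=0$, then $y_k^\theta$ dominates the linear term in $y_k$.
Hence $U(y)\ge U(x^*)-o(\|y-x^*\|)$ on $\K$, and there is no feasible descent
direction at $x^*$.
\end{example}

\subsection{Comparison to Kao and Subramanian}
Apart from covering the boundary, Theorem \ref{thm:main} allows larger steps.
The conditions $\sum_nL_n^3\gamma_n^2<\infty$ and $\alpha_nL_n^5/\tau_n^3\to0$
of \cite{KS} are replaced by $\limsup_n\gamma_nL_n<c_*$. For
$\alpha_n=n^{-a}$, $L_n=n^\lambda$, and constant $\tau_n$, their conditions read
$\max\{5\lambda,(1+3\lambda)/2\}<a\le1$, whereas $\lambda<a\le1$ suffices here.
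In this regime their conditions on $\eta_n$, $\zeta_n$, and $\epsilon_n$ imply
ours.

Our theorem does not contain theirs literally. We ask for a regular decay of
$\gamma_n$, for $\inf_n\tau_n>0$, and in part (b) for locally uniform rather
than pointwise convergence of the gradients. The weights in (F3) are used in
\eqref{eq:weighted} when a surrogate couples blocks with different $I_m$.
Finally, (F2) and $\sum_n\gamma_n=\infty$ take the place of
$\sum_n\tau_n\alpha_n=\infty$. Some change of this last kind is necessary. Take
one node, $f_{1,n}(x)=x$ on $[-20,20]$, the quadratic surrogate,
$L_n=\tau_n=n^{0.1}$, and $\alpha_n=1/n$ for $n\ge1$. All the schedule conditions
of \cite{KS} hold. However, the iterates started at $0$ travel the distance
$\sum_nn^{-1.1}<11$, and their limit is not stationary.

\section{Application to Resource Allocation}\label{sec:app}
Written as a minimization, problem (P3) of \cite{KS} has the objective
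\[
U(p,x)=\sum_{b,i,k}w_i\Big[-x_{bik}\log\Big(N_0+\frac{q_{bik}(p)}{x_{bik}}\Big)
+x_{bik}\log\big(N_0+\bar q_{bik}(p)\big)\Big].
\]
The indices run over base stations, their users, and channels, and $w_i\ge0$.
The received power $q_{bik}$ and the interference $\bar q_{bik}$ are
non-negative linear functions of the powers $p$ of station $b$ and its
neighbors. The set $\K$ is a product of simplices, and station $b$ holds the
terms with first index $b$.

The first term in the bracket is convex and continuous, and the second is
smooth. For $\phi(t,q)=-t\log(N_0+q/t)$ with $t>0$ and $q\ge0$ in a bounded set,
differentiation gives
\begin{equation}\label{eq:persp}
|\partial_q\phi|\le\frac1{N_0},\qquad|\partial_t\phi|\le C+|\log t|,\qquad
\|\nabla^2\phi\|=\frac{1+(q/t)^2}{t(N_0+q/t)^2}\le\frac Ct .
\end{equation}
So $U$ is H\"older. By Corollary \ref{cor:sched} (a) and Proposition
\ref{prop:meaning} (c), no limit point of the fully localized algorithm has a
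feasible descent direction, however many shares $x_{bik}$ vanish.

The closed-form approximation of \cite[Section 5.4]{KS}, which replaces
$\phi(t,q)$ by $\phi(t+e_n,q)$, is also covered. Take $e_n=(n+2)^{-1/2}$. By
\eqref{eq:persp}, $L_n=O(\sqrt n)$, $\eta_n=O(1/n)$, and
$\sum_n\zeta_n\le C\int_0^1(1+|\log e|)\,de<\infty$. Take $\alpha_n=1$,
$\tau_n=n+2$, $\nu_m=I_m/I$, and exact computations. The partially linearized
surrogate of \cite{KS} keeps the convex terms, linearizes the others, and adds
$\frac{\tau_n}2\|\cdot-x_i[n]\|^2$. It satisfies Assumption F, and
\eqref{eq:sched} holds. Theorem \ref{thm:main} (d) then gives the same
conclusion for the partially linearized method, for which \cite{KS} has no
guarantee.

\section{Conclusion}\label{sec:conc}
With a common averaging operator, localized \emph{NEXT} has a first-order
guarantee at every limit point for all continuous objectives, including boundary
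points with infinite gradient. The guarantee excludes descent fields down to the
H\"older threshold $\theta+\beta=1$, where node-wise approximation can create
spurious stationary points. As usual for first-order methods, a limit point need
not be a local minimizer. We have not optimized the rate \eqref{eq:rate} or the
dependence of its constant on the dimension and the network.

\appendix
\section{Proof of the Main Result}\label{app:main}
The proof has two independent parts. Proposition \ref{prop:alg} concerns the
algorithm: every limit point is approached by nearly stationary points of the
approximate problems. Proposition \ref{prop:comm} concerns the smoothing: a
sufficiently regular descent field for $F$ remains one for $\A_\delta F$, up to
the boundary. Together they rule out such a field at a limit point.

\subsection{Notations}
All iterates stay in their constraint sets, since they are convex combinations.
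We write $x[n]$, $y[n]$, $g[n]$, $u[n]$, and $\Delta[n]=\xt[n]-x[n]$ for the
vectors stacked over all pairs $(i,m)$ with $m\in\Sc_i$. Let $\bar y^m[n]$ be the
average of $y_i^m[n]$ over $\N_m$, and let $\nabla_m$ be the gradient in block
$m$. We use
\begin{itemize}
\item the step length $s_n=\alpha_n\|\Delta[n]\|$;
\item the consensus errors $a_n=\|(x_i^m[n]-\xb^m[n])_{i,m}\|$ and
$b_n=\|(y_i^m[n]-\bar y^m[n])_{i,m}\|$;
\item the tracking error $E_n=\|(I_my_i^m[n]-\nabla_mF_n(\xb[n]))_{i,m}\|$;
\item the residual $R_n=(s_n+a_n)/\gamma_n+E_n$.
\end{itemize}
We may assume $\epsilon_n\le D$. Double stochasticity gives
\begin{equation}\label{eq:basic}
I_m\bar y^m[n]=\sum_{j\in\N_m}g_j^m[n],\qquad
\xb^m[n+1]-\xb^m[n]=\frac1{I_m}\sum_{j\in\N_m}u_j^m[n],
\end{equation}
and therefore
\begin{equation}\label{eq:step}
\|\xb[n+1]-\xb[n]\|\le\|u[n]\|\le s_n+\sqrt I\alpha_n\epsilon_n.
\end{equation}
With $h_i[n]=\nabla\ft_{i,n}(\xt_i[n])-g_i[n]$, the optimality condition of
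Line 3 reads
\begin{equation}\label{eq:opt}
-h_i^m[n]-I_my_i^m[n]\in\partial G_m(\xt_i^m[n])+N_{\K_m}(\xt_i^m[n]),
\qquad m\in\Sc_i.
\end{equation}

\subsection{Key Propositions}
\begin{proposition}\label{prop:alg}
For a suitable $c_*=c_*(I,c_0,\rho)$, the general hypotheses of Theorem
\ref{thm:main} imply the following.
\begin{enumerate}
\item $\sum_n\gamma_nR_n^2<\infty$, $a_n\to0$, and $U(\xb[n])$ converges.
\item For every limit point $x^*$ there is a subsequence along which
$\xb[n]\to x^*$ and $R_n\to0$.
\item For every $n$ there are $\xh_n\in\K$ and
$p_n\in\partial G(\xh_n)+N_\K(\xh_n)$ with
\[
\|\xh_n-\xb[n]\|\le R_n/\tau_n,\qquad\|\nabla F_n(\xb[n])+p_n\|\le\kappa R_n.
\]
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:comm}
Let $F$ be continuous on $\K$, let $x\in\K$ and $\delta\in(0,1)$, and put
$\Omega=\K\cap B(x,\delta D)$. Let $X:\Omega\to\R^d$ be $\beta$-H\"older with
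constant $\Lambda$. Suppose that $\dd F(y;X(y))\le a$ for some $a\in\R$ and all
$y\in\inte\Omega$. Then
\[
\frac{\nabla\A_\delta F(x)^TX(x)}{1-\delta}\le a+C\Lambda e
\]
in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\beta=1$ and $e=\omega_F(\delta D)$;
\item $F$ is $\theta$-H\"older on $\Omega$ with constant $H$, $\theta+\beta>1$,
and $e=H\delta^{\theta+\beta-1}$.
\end{enumerate}
The constant $C$ depends only on $\K$, $P$, $\varphi$, and the exponents.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:alg} (a)}
The initialization enters the argument only through \eqref{eq:basic}, which
holds at all times. We may therefore discard finitely many iterations and assume
that $\gamma_nL_n\le c_*$ and $\gamma_n\le\gamma_{n+1}/\rho$ for all $n\ge0$. Fix
$N$, write $\sq{t_n}=(\sum_{n=0}^Nt_n^2)^{1/2}$, and put
$S=\sq{s_n/\sqrt{\gamma_n}}$. In this subsection $C$ denotes constants
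independent of $n$ and $N$, while $C_1,C_2,C_3$ depend only on $I$, $c_0$, and
$\rho$.

\smallskip\noindent\emph{Consensus.}
We have $\sum_n\alpha_n^2\epsilon_n^2/\gamma_n\le
D\sum_n\alpha_n\tau_n\epsilon_n<\infty$. So \eqref{eq:step} gives
$\sq{\|u[n]\|/\sqrt{\gamma_n}}\le C+S$. Unrolling Line 6 and using (L3),
\[
a_n\le C\rho^n+c_0\sum_{l<n}\rho^{n-l}\|u[l]\|.
\]
Lemma \ref{lem:conv} with the weights $\gamma_n^{-1/2}$ yields
\begin{equation}\label{eq:cons}
\sq{a_n/\sqrt{\gamma_n}}\le C+C_1S.
\end{equation}

\smallskip\noindent\emph{Tracking.}
Unrolling Line 7 gives
$b_n\le C\rho^n+c_0\sum_{l<n}\rho^{n-1-l}\|g[l+1]-g[l]\|$. Line 6 gives
$\|x[l+1]-x[l]\|\le2a_l+\|u[l]\|$, and hence
\[
\|g[l+1]-g[l]\|\le L_l\big(2a_l+\|u[l]\|\big)
+\sqrt I(\eta_l+\xi_l+\xi_{l+1}).
\]
Apply Lemma \ref{lem:conv} with the weights $\gamma_n^{1/2}$, and use
$\sqrt{\gamma_l}L_l\le c_*/\sqrt{\gamma_l}$, \eqref{eq:cons}, and
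\eqref{eq:sched}. The result is $\sq{\sqrt{\gamma_n}\,b_n}\le C+C_2c_*S$. By
\eqref{eq:basic},
\[
I_my_i^m-\nabla_mF_n(\xb)=I_m(y_i^m-\bar y^m)
+\sum_{j\in\N_m}\big(g_j^m-\nabla_mf_{j,n}(\xb)\big)
\]
at time $n$. Thus $E_n\le I(b_n+L_na_n+\sqrt I\xi_n)$, and
\begin{equation}\label{eq:track}
\sq{\sqrt{\gamma_n}\,E_n}\le C+C_3c_*S.
\end{equation}

\smallskip\noindent\emph{Descent.}
Define
\[
V_n=F_n(\xb[n])+\sum_m\frac1{I_m}\sum_{i\in\N_m}G_m(x_i^m[n]).
\]
This sequence is bounded by (N2). We omit the time index $n$ on vectors. Testing
\eqref{eq:opt} with $x_i^m$ gives
\[
I_m(y_i^m)^T\Delta_i^m+G_m(\xt_i^m)-G_m(x_i^m)\le-(h_i^m)^T\Delta_i^m.
\]
We have $\nu_m/I_m\in[1/I,1]$, and we claim that
\begin{equation}\label{eq:weighted}
\sum_{m\in\Sc_i}\frac{\nu_m}{I_m}(h_i^m)^T\Delta_i^m
\ge\frac{\tau_n}I\|\Delta_i\|^2.
\end{equation}
Note that $g_i=\nabla\ft_{i,n}(x_i)$ by (F2). In the first case of (F3) all the
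coefficients equal $1/I$, and \eqref{eq:weighted} is strong convexity. In the
second case strong convexity holds block by block, which again gives
\eqref{eq:weighted}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lin}
\alpha_n\sum_{i,m}\frac{\nu_m}{I_m}
\Big[\nabla_mF_n(\xb)^T(\xt_i^m-x_i^m)+G_m(\xt_i^m)-G_m(x_i^m)\Big]
\le-\frac{s_n^2}{I\gamma_n}+s_nE_n.
\end{equation}

Next, $\max_\K\|\nabla F_n\|\le CL_n$. Indeed, the $F_n$ are uniformly bounded,
so Taylor's inequality on a fixed ball in $\K$ gives this bound at the center of
the ball, and (N1) extends it to $\K$. Also, $G$ is Lipschitz on $\K$. Replacing
$\xt$ by $x^{\inx}$ in \eqref{eq:lin} therefore changes the left side by at most
$C\alpha_nL_n\epsilon_n$. Convexity and double stochasticity give
\[
\sum_{i\in\N_m}G_m(x_i^m[n+1])\le\sum_{i\in\N_m}
\Big[G_m(x_i^m)+\nu_m\alpha_n\big(G_m(x_i^{m,\inx})-G_m(x_i^m)\big)\Big].
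\]
Combine these facts with \eqref{eq:basic}, \eqref{eq:step}, and the descent
lemma for $F_n$, whose gradient is $IL_n$-Lipschitz. We obtain
\begin{equation}\label{eq:descent}
V_{n+1}\le V_n-\Big(\frac1I-Ic_*\Big)\frac{s_n^2}{\gamma_n}+s_nE_n
+\zeta_n+C\alpha_nL_n\epsilon_n.
\end{equation}
Summing over $n\le N$ and using \eqref{eq:track},
\[
\Big(\frac1I-(I+C_3)c_*\Big)S^2\le C+CS.
\]
Choose $c_*=1/(2I(I+C_3))$. Then $S$ is bounded independently of $N$, and
\eqref{eq:cons} and \eqref{eq:track} give $\sum_n\gamma_nR_n^2<\infty$. In
particular $a_n^2\le\gamma_0\gamma_nR_n^2\to0$. Since
$s_nE_n\le\gamma_nR_n^2$, \eqref{eq:descent} shows that the increases of the
bounded sequence $V_n$ are summable, so $V_n$ converges. Finally
$V_n-U(\xb[n])\to0$. \qed

\subsection{Proof of Proposition \ref{prop:alg} (b)}
Suppose that there is no such subsequence. Then there are $r>0$ and $n_0$ such
that $R_n\ge r$ on the set
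$\mathcal T=\{n\ge n_0:\|\xb[n]-x^*\|\le r\}$. By part (a),
$\sum_{n\in\mathcal T}\gamma_n<\infty$. By \eqref{eq:step} and
$s_n\le\gamma_nR_n$,
\[
\sum_{n\in\mathcal T}\|\xb[n+1]-\xb[n]\|
\le\sum_n\Big(\frac{\gamma_nR_n^2}r+\sqrt I\alpha_n\epsilon_n\Big)<\infty.
\]
Since $x^*$ is a limit point, we can choose $n_1\in\mathcal T$ such that
$\|\xb[n_1]-x^*\|<r/2$ and the part of the left sum with $n\ge n_1$ is less than
$r/2$. By induction every $n\ge n_1$ belongs to $\mathcal T$. This contradicts
$\sum_n\gamma_n=\infty$. \qed

\subsection{Proof of Proposition \ref{prop:alg} (c)}
For each block choose a node $i(m)\in\N_m$, and put
\[
\xh_n^m=\xt_{i(m)}^m[n],\qquad p_n^m=-h_{i(m)}^m[n]-I_my_{i(m)}^m[n].
\]
Both $G$ and $\K$ are separable, so \eqref{eq:opt} gives
$p_n\in\partial G(\xh_n)+N_\K(\xh_n)$. Since $s_n/\gamma_n=\tau_n\|\Delta[n]\|$
and $\tau_n\le1/\gamma_n$, we have
$\|\xh_n-\xb[n]\|\le\|\Delta[n]\|+a_n\le R_n/\tau_n$. By (F2),
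$\|\nabla F_n(\xb[n])+p_n\|\le\kappa\tau_n\|\Delta[n]\|+E_n\le\kappa R_n$. \qed

\subsection{Proof of Proposition \ref{prop:comm}}
Write $y(u)=(1-\delta)x+\delta u$ and $Q=y(P)$. Every $u\in P$ is interior to
$\K$, so $y(u)\in\inte\K$ and $\|y(u)-x\|<\delta D$. Thus $Q$ is a compact subset
of $\inte\Omega$. Let $\omega$ be the modulus of continuity of $F$ on $\Omega$.
In both cases $\omega(t)t^{\beta-1}\to0$ as $t\downarrow0$.

\smallskip\noindent\emph{Step 1: reduction to a Lipschitz function.}
For $\lambda>0$ define the locally Lipschitz function
\[
F^\lambda(y)=\min_{w\in\Omega}\Big\{F(w)+\frac{\|y-w\|^2}{2\lambda}\Big\},
\qquad y\in\R^d.
\]
Let $y\in Q$, let $w$ be a minimizer, and put $t=\|y-w\|$. Comparison with the
candidate $y$ gives
\begin{equation}\label{eq:prox}
t^2\le2\lambda\,\omega(t).
\end{equation}
So $t\to0$ as $\lambda\to0$, uniformly in $y$ and $w$, and for small $\lambda$
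we have $Q+(w-y)\subset\inte\Omega$. Also $0\le F(y)-F^\lambda(y)\le\omega(t)$,
so $F^\lambda\to F$ uniformly on $Q$. For $y'\in Q$, use $w+y'-y$ as a candidate
for $F^\lambda(y')$, and then exchange the roles of $y$ and $y'$. This gives
\begin{equation}\label{eq:mod}
|F^\lambda(y')-F^\lambda(y)|\le\omega(\|y'-y\|),\qquad y,y'\in Q.
\end{equation}

Suppose that $F^\lambda$ is differentiable at $y$. The quadratic
$F(w)+\|\cdot-w\|^2/(2\lambda)$ touches it from above at $y$, so
$\nabla F^\lambda(y)=p$, where $p=(y-w)/\lambda$. Minimality of $w$ gives
\[
F(w')\ge F(w)+p^T(w'-w)-\frac{\|w'-w\|^2}{2\lambda},\qquad w'\in\Omega.
\]
Since $w\in\inte\Omega$, it follows that $p^TX(w)\le\dd F(w;X(w))\le a$. By
\eqref{eq:prox},
\[
p^TX(y)\le a+\Lambda t^{1+\beta}/\lambda\le a+2\Lambda\,\omega(t)t^{\beta-1},
\]
where the last term is read as $0$ if $t=0$. Hence there are numbers
$o_\lambda\to0$ such that
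\begin{equation}\label{eq:ae}
\nabla F^\lambda(y)^TX(y)\le a+o_\lambda\qquad\text{for almost every }y\in Q.
\end{equation}

\smallskip\noindent\emph{Step 2: the commutator.}
On $P$ put $h(u)=F^\lambda(y(u))$ and $\psi(u)=\varphi(u)\big(X(x)-X(y(u))\big)$.
Since $h$ is Lipschitz, we may integrate by parts:
\begin{equation}\label{eq:split}
-\frac1\delta\int_Ph\,\nabla\varphi^TX(x)\,du
=\int_P\nabla F^\lambda(y(u))^TX(y(u))\,\varphi(u)\,du
+\frac1\delta\sum_{k=1}^d\int_P\psi_k\,\partial_kh\,du.
\end{equation}
The first integral on the right is at most $a+o_\lambda$ by \eqref{eq:ae}. The
function $\psi$ vanishes on the boundary of $P$. It is $\beta$-H\"older with
constant $C\Lambda\delta^\beta$, because
\[
\|X(x)-X(y(u))\|\le\Lambda(\delta D)^\beta,\qquad
\|X(y(u))-X(y(u'))\|\le\Lambda\delta^\beta\|u-u'\|^\beta.
\]
In case (i), fix $u_0\in P$ and integrate by parts again. By \eqref{eq:mod},
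\[
\Big|\int_P\psi_k\,\partial_kh\Big|
=\Big|\int_P\big(h-h(u_0)\big)\,\partial_k\psi_k\Big|
\le C\Lambda\delta\,\omega(\delta D).
\]
In case (ii), \eqref{eq:mod} shows that $h$ is $\theta$-H\"older with constant
$H\delta^\theta$. Apply Lemma \ref{lem:young} on each segment of $P$ parallel to
the $k$-th axis, and integrate over the other coordinates. This gives
$|\int_P\psi_k\,\partial_kh|\le C\Lambda H\delta^{\theta+\beta}$.

In both cases the right side of \eqref{eq:split} is at most
$a+o_\lambda+C\Lambda e$, with $C$ independent of $\lambda$. As $\lambda\to0$,
the left side converges to $\nabla\A_\delta F(x)^TX(x)/(1-\delta)$ by
\eqref{eq:grad}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Part (a) is contained in Proposition \ref{prop:alg} (a). For the other parts,
all limits are taken along the subsequence of Proposition \ref{prop:alg} (b).
Since $\inf_n\tau_n>0$, we have $\xh_n\to x^*$.

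In part (b), $\nabla F_n(\xb[n])\to\nabla F(x^*)$, so $p_n\to-\nabla F(x^*)$. The
map $\partial G+N_\K$ is the subdifferential of a closed convex function and has
a closed graph. Hence $-\nabla F(x^*)\in\partial G(x^*)+N_\K(x^*)$.

In parts (c) and (d), $L_n=O(\tau_n)$. The vector $r_n=\nabla F_n(\xh_n)+p_n$
then satisfies
\begin{equation}\label{eq:res}
\|r_n\|\le(\kappa+IL_n/\tau_n)R_n\to0.
\end{equation}

For (c), suppose that $X$ is a $\beta$-H\"older descent field at $x^*$ with rate
$\sigma$, where either $\beta=1$, or $F$ is $\theta$-H\"older near $x^*$ and
$\theta+\beta>1$. A differentiable convex function is $C^1$. With
$b=\nabla G(x^*)^TX(x^*)$, we therefore have $\dd F(y;X(y))\le-b-\sigma/2$ for
all $y\in\K$ near $x^*$. By linearity $F_n=\A_{\delta_n}F$, and Proposition
\ref{prop:comm} at $x=\xh_n$ gives
\[
\limsup\nabla F_n(\xh_n)^TX(\xh_n)\le-b-\sigma/2.
\]
Since $X(\xh_n)\in T_\K(\xh_n)$, we also have
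$p_n^TX(\xh_n)\le\nabla G(\xh_n)^TX(\xh_n)\to b$. Thus
$\limsup r_n^TX(\xh_n)\le-\sigma/2$, which contradicts \eqref{eq:res}.

For (d), convexity gives
\[
F_n(z)+G(z)\ge F_n(\xh_n)+G(\xh_n)+r_n^T(z-\xh_n)-\mu\|z-\xh_n\|^2,
\qquad z\in\K,
\]
and we pass to the limit using (N2) and \eqref{eq:res}. \qed

\subsection{Proof of Corollary \ref{cor:sched}}\label{app:cor}
By Lemma \ref{lem:avg}, Assumption N holds with
$L_n=1+C\max_i\omega_{f_i}(\delta_nD)/\delta_n^2$. In all three cases
$\gamma_n=1/\tau_n$ is non-increasing, $\gamma_{n+1}/\gamma_n\to1$, and
$\sum_n\gamma_n=\infty$. Since $\alpha_n=1$, the first condition in
\eqref{eq:sched} implies $L_n=O(\tau_n)$. It remains to check the first and the
last condition in \eqref{eq:sched}, which we do with Lemma \ref{lem:avg}.

(a) Here $\gamma_n=\delta_n^2$, so $\gamma_nL_n\to0$. Since
$\delta_n-\delta_{n+1}=O(\delta_n^3)$, we have $\eta_n=O(\delta_n)$ and
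$\gamma_n\eta_n^2=O(n^{-2})$. Also
$\sum_n\zeta_n\le C\int_0^1\omega_F(\delta D)\,d\delta/\delta<\infty$.

(b) For $n_k\le n<n_{k+1}$ we have $\gamma_nL_n=O(2^{-k})$. The numbers $\eta_n$
and $\zeta_n$ vanish unless $n=n_k-1$ for some $k\ge1$. At such a time
$\eta_n=O(1/t_k)$, so $\gamma_n\eta_n^2=O(2^{-k})$, and
$\zeta_n\le\omega_F(Dt_{k-1})+\omega_F(Dt_k)$.

(c) Here $L_n\le C\delta_n^{\theta-2}$, so $\gamma_nL_n\le C/\tau<c_*$ for large
$\tau$. We have $\eta_n=O(\delta_n^{\theta-1}/n)$, so
$\gamma_n\eta_n^2=O(n^{-2})$, and $\sum_n\zeta_n<\infty$ as in (a).

For the rate, note that $\sum_{n=N}^{2N}\gamma_n\ge cN^{2\theta/(2+\theta)}$ for
some $c>0$. By Proposition \ref{prop:alg} (a), some $n\in[N,2N]$ has
$R_n=O(N^{-\theta/(2+\theta)})=O(\delta_n^\theta)$. For this $n$,
$\|\xh_n-\xb[n]\|=O(\delta_n^2)$, and the inequality in \eqref{eq:res} gives
$\|r_n\|=O(\delta_n^\theta)$. For large $C$ the set $\Omega_n$ thus contains
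$\K\cap B(\xh_n,\delta_nD)$. There is nothing to prove if the supremum in
\eqref{eq:rate} is $+\infty$. Otherwise let $a$ be any real upper bound for it.
Then $X(\xh_n)\in T_\K(\xh_n)$, and Proposition \ref{prop:comm} (i) gives
\[
-\|r_n\|\le r_n^TX(\xh_n)\le\nabla F_n(\xh_n)^TX(\xh_n)
\le(1-\delta_n)\big(a+C\Lambda\delta_n^\theta\big).
\]
Since $1-\delta_n\ge1-2^{-1/3}$, this proves \eqref{eq:rate}. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
(a) Let
\[
F(x)=\frac{x_1x_2}{x_1+x_2}-\frac{x_1}4+x_2^\theta,\qquad F(0)=0.
\]
The first term is Lipschitz, with partial derivatives $x_2^2/(x_1+x_2)^2$ and
$x_1^2/(x_1+x_2)^2$. Hence $F$ is $\theta$-H\"older and
$\partial_2\A_\delta F(0)>0$. By the symmetry of $\varphi$,
\[
\partial_1\A_\delta F(0)=(1-\delta)\int_P
\Big(\frac{u_1^2+u_2^2}{2(u_1+u_2)^2}-\frac14\Big)\varphi(u)\,du\ge0.
\]
With one node, $y[n]=g[n]$. If $x[n]=0$, the convex objective in Line 3 has a
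non-negative gradient at $0$, so $\xt[n]=0$ and $x[n+1]=0$.

Now let $X(y)=(1,-y_2^{1-\theta}/\theta)$ for $y$ near $0$. If $y_2>0$, then
$\dd F(y;X(y))\le1-\frac14-1=-\frac14$. If $y_2=0$, then $X(y)$ points along the
edge on which $F=-x_1/4$, and the same bound holds. So $X$ is a
$(1-\theta)$-H\"older descent field.

\medskip
(b) The median is $1$-Lipschitz, vanishes on the three coordinate axes, and
satisfies $f_4(x+t\mathbf1)=f_4(x)+t$. For $j=1,2,3$, let $c_{j,n}$ minimize
$f_{j,n}$ on $[-1,1]$. By uniform convergence,
$c_n=(c_{1,n},c_{2,n},c_{3,n})\to0$. Hence $f_{j,n}'(c_{j,n})=0$ for large $n$.
At least one of the following cases occurs.

\smallskip\noindent
\emph{Case 1: $\nabla f_{4,n}(c_n)\to0$ along a subsequence.}
Take $J=\emptyset$, $v=0$, and $z_n=c_n$. The constant field $-\mathbf1$ is a
descent field.

\smallskip\noindent
\emph{Case 2: $\nabla f_{4,n}(c_n)\to v\ne0$ along a subsequence.}
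Choose $k$ with $v_k\ne0$, and take $J=\{1,2,3\}\setminus\{k\}$ and $z_n=c_n$.
Then $\nabla U_n(z_n)\to0$. With $\Lambda=(3+2\|v\|)/\theta$, define
\[
X_k(y)=\operatorname{sign}v_k,\qquad
X_j(y)=-\Lambda\operatorname{sign}(y_j)\,|y_j|^{1-\theta}\quad(j\in J).
\]
This field is $(1-\theta)$-H\"older, and $\|X\|\le2$ near $0$. If $y_j=0$ for
both $j\in J$, then $y+tX(y)$ stays on the $k$-th axis, where $U=-v_kx_k$. So
$\dd U(y;X(y))\le-|v_k|$. Otherwise, each $j\in J$ with $y_j\ne0$ contributes
$-\Lambda\theta$ to the derivative along $X(y)$, and each $j\in J$ with $y_j=0$
contributes $0$. The remaining part $f_4-v^Tx$ contributes at most
$2(1+\|v\|)$. So $\dd U(y;X(y))\le-1$, and $X$ is a descent field.

\smallskip\noindent
\emph{Case 3: $\|\nabla f_{4,n}(c_n)\|\to\infty$.}
Let $c_n'$ minimize $f_{4,n}(x)+2\|x\|$ on $\K$. Since
$f_4(x)+2\|x\|\ge\|x\|$, uniform convergence gives $c_n'\to0$. Hence
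$\|\nabla f_{4,n}(c_n')\|\le2$ for large $n$. The segment from $c_n'$ to $c_n$
then contains a point $z_n$ with $\|\nabla f_{4,n}(z_n)\|=3$. Pass to a
subsequence along which $\nabla f_{4,n}(z_n)\to v$, and take $J=\emptyset$. Then
$\nabla U_n(z_n)\to0$, and the constant field $v$ satisfies
$\dd U(y;v)\le3-9<0$ near $0$. \qed

\section{Technical Lemmas}
\begin{lemma}\label{lem:conv}
Let $t_n,t_n'\ge0$ satisfy $t_n\le C\rho^n+c_0\sum_{l<n}\rho^{n-1-l}t_l'$. Let
$w_n>0$ satisfy $w_{n+1}\le\rho^{-1/2}w_n$. Then, for every $N$,
\[
\sq{w_nt_n}\le\frac{Cw_0}{\sqrt{1-\rho}}
+\frac{c_0}{\sqrt\rho\,(1-\sqrt\rho)}\sq{w_nt_n'}.
\]
\end{lemma}
\begin{proof}
We have $w_nt_n\le Cw_0\rho^{n/2}
+c_0\rho^{-1/2}\sum_{l<n}\rho^{(n-1-l)/2}w_lt_l'$. The $\ell^2$ norm of a
convolution is at most the $\ell^1$ norm of one factor times the $\ell^2$ norm of
the other.
\end{proof}

\begin{lemma}\label{lem:avg}
For $f$ continuous on $\K$, the function $\A_\delta f(x)$ is smooth in
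$(x,\delta)\in\K\times(0,1)$ and satisfies \eqref{eq:grad}. With $C$ depending
only on $\K$, $P$, and $\varphi$, and with $\omega=\omega_f(\delta D)$,
\[
|\A_\delta f-f|\le\omega,\qquad
\|\nabla\A_\delta f\|+|\partial_\delta\A_\delta f|\le\frac{C\omega}\delta,\qquad
\|\nabla^2\A_\delta f\|+\|\partial_\delta\nabla\A_\delta f\|
\le\frac{C\omega}{\delta^2}.
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:avg}. A change of variables gives
$\A_\delta f(x)=\int_\K f(y)\Phi(x,\delta,y)\,dy$, where
$\Phi=\delta^{-d}\varphi(x+(y-x)/\delta)$. Differentiating under the integral
gives smoothness and \eqref{eq:grad}. As a function of $y$, $\Phi$ is supported
in a compact subset of $\inte\K\cap B(x,\delta D)$ and has integral $1$. Each
derivative of $\Phi$ of order $k\in\{1,2\}$ in $(x,\delta)$ is bounded by
$C\delta^{-d-k}$ and has integral $0$. We may therefore replace $f(y)$ by
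$f(y)-f(x)$ in the differentiated integral, which is then at most
$C\omega\delta^{-k}$ in absolute value.
\end{proof}

\begin{lemma}[Young \cite{You}]\label{lem:young}
On $[0,\ell]$, let $\psi$ be $\beta$-H\"older with constant $A$ and $\psi(0)=0$.
Let $h$ be Lipschitz, and also $\theta$-H\"older with constant $A'$. If
$\theta+\beta>1$, then
\[
\Big|\int_0^\ell\psi\,h'\,dt\Big|\le\frac{AA'\ell^{\theta+\beta}}{2^{\theta+\beta}-2}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma_k=\sum_j\psi(t_j)(h(t_{j+1})-h(t_j))$ for the partition into $2^k$
equal intervals. Then $\Sigma_0=0$, and $\Sigma_k$ converges to the integral.
Splitting an interval $[s,t]$ at its midpoint $r$ changes the sum by
$(\psi(r)-\psi(s))(h(t)-h(r))$. Hence
$|\Sigma_{k+1}-\Sigma_k|\le2^kAA'(2^{-k-1}\ell)^{\theta+\beta}$, and summing over
$k\ge0$ gives the bound.
\end{proof}

\end{document}
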